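\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator*{\argmin}{argmin}

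\begin{document}
\title{A Short Convergence Proof for Frank-Wolfe\\ White-box and Black-box Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Frank-Wolfe method with momentum can generate adversarial examples from gradients (white-box) or from function values alone (black-box). Chen, Zhou, Yi and Gu showed that both versions converge at the rate $O(1/\sqrt{T})$ on smooth nonconvex losses. Their analysis takes two descent arguments, two momentum recursions and an imported lemma on randomized smoothing. We derive both of their theorems, with the stated constants, from one inequality. Its proof measures the Frank-Wolfe gap after each step instead of before it, and uses no property of the gradient error except its mean size. The black-box theorem needs one further second moment computation, which also covers the Gaussian sensing vectors that the original proof leaves out. We use no smoothed function, no martingale argument and no result from the literature. Two examples show that the smoothness and boundedness conventions implicit in the original proofs cannot be dropped.
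\end{abstract}

\section{Introduction}\label{sec:intro}
A small change to the input of a neural network can alter its prediction \citep{szegedy2013}. Finding such a change amounts to minimizing a nonconvex loss over a norm ball. \citet{chen2018} proposed to do this by the Frank-Wolfe method, with the gradient replaced by a moving average of past gradients or of finite difference estimates. Their two main theorems, one for each kind of access to the network, bound the smallest Frank-Wolfe gap among $\xb_1,\ldots,\xb_T$ by an explicit multiple of $1/\sqrt{T}$.

The two theorems are proved separately. Each proof expands the loss at the old iterate, introduces a second linear minimizer for the exact gradient, and unrolls a recursion for the momentum. The black-box proof also passes through a smoothed loss, whose properties are quoted from \citet{gao2018}. Later analyses of the same iteration, such as those of \citet{sfyraki2025} and \citet{jang2026}, assume unbiased gradient estimates, which finite differences are not.

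In this paper, we expand the loss at the new iterate. The gap there is a telescoping term plus an error, and a one-line induction bounds the error for exact and estimated gradients alike. Our contributions are the following.
\begin{enumerate}
\item We prove one inequality for Frank-Wolfe with momentum under arbitrary gradient errors, which may be biased and dependent (Lemma \ref{lemma:main}). With zero error it is the white-box theorem, with exactly the constant and the range of iterates stated by \citet{chen2018}.
\item We obtain the black-box theorem by inserting a direct bound on the finite difference error (Lemma \ref{lemma:est}). The result holds for both kinds of sensing vectors, and its sampling term no longer grows with the momentum parameter.
\item We make explicit two conventions on which the original proofs rely, and show that the theorems are false without them.
\end{enumerate}

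Section \ref{sec:related} discusses earlier work, and Section \ref{sec:methods} describes the algorithm and the idea of the proof. The results are stated in Section \ref{sec:theory}. Section \ref{sec:compare} compares the proofs and Section \ref{sec:conclusion} concludes. The whole argument is in Appendix \ref{sec:proof}. It does not depend on the examples in Appendix \ref{sec:examples}.

\section{Related Work}\label{sec:related}
Each of our tools has a precedent, which we record here. What we add is an arrangement of them that makes most of the original analysis unnecessary.

\medskip\noindent\textbf{Non-convex Frank-Wolfe Algorithms:}
The method is due to \citet{frank1956}. \citet{lacoste2016} proved an $O(1/\sqrt{T})$ bound on its gap for smooth nonconvex objectives, and \citet{pokutta2023} presents a short constant step proof without momentum. \citet{reddi2016} treated stochastic gradients. Bounding the effect of a gradient error by its norm times the diameter, as we do, is standard in this literature.

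\medskip\noindent\textbf{Linear Minimization with Momentum:}
\citet{mokhtari2020} analyzed Frank-Wolfe with averaged stochastic gradients. \citet{chen2018} used the fact that short steps keep the momentum near the gradient, and our induction rests on the same fact. For normalized gradient descent, \citet{cutkosky2020} unrolled the momentum error into an initial term, a drift and a martingale. This scheme remains in use \citep{chayti2026}. \citet{pethick2025}, \citet{sfyraki2025} and \citet{jang2026} bounded the nonconvex Frank-Wolfe gap for momentum methods with unbiased gradients. Theirs are the results closest to Lemma \ref{lemma:main}. The idea of certifying stationarity at the new iterate comes from proximal methods \citep{nesterov2013}. \citet{kovalev2025} applied it to a trust-region method with momentum, and we carry it over to the Frank-Wolfe gap.

\medskip\noindent\textbf{Zeroth-order Gradient Estimation:}
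Random finite differences are often viewed as unbiased gradients of a smoothed function \citep{flaxman2005,nesterov2017,gao2018}. \citet{bala2018} and \citet{chen2018} take this view for Frank-Wolfe. One can also expand the difference quotient by Taylor's formula and regard it as a perturbed directional derivative \citep{spall1992,dvurechensky2017,ma2025}. \citet{berahas2026} survey both views. Lemma \ref{lemma:est} follows the second, and we claim no novelty for that technique.

\section{Methodology}\label{sec:methods}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm on $\RR^d$ and $\langle\cdot,\cdot\rangle$ for the inner product. For a momentum parameter $\beta\in[0,1)$, we set
\begin{align*}
C_\beta=\frac{3-\beta}{1-\beta}=1+\frac{2}{1-\beta}\ \ge\ 3.
\end{align*}

\subsection{Problem Formulation}
The task is to minimize a differentiable loss $f:\RR^d\to\RR$ over a compact convex set $\cX$, starting from $\xb_0\in\cX$. In an attack, $\xb_0$ is the original input and $\cX=\{\xb:\|\xb-\xb_0\|_p\le\epsilon\}$ with $p\ge1$. Let $\xb^*$ be a minimizer and put $\Delta=f(\xb_0)-f(\xb^*)$.

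\subsection{Frank-Wolfe White-box and Black-box Attacks}
The two attacks of \citet{chen2018} differ only in the routine GRAD, so we present them together as Algorithm \ref{alg:fw}. Ties in Line \ref{op:lmo} may be broken by any measurable rule.

\begin{algorithm}[ht]
\caption{Frank-Wolfe Attack Algorithm \citep{chen2018}}
\label{alg:fw}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\xb_0\in\cX$, horizon $T\ge1$, step size $\gamma\in[0,1]$, momentum $\beta\in[0,1)$
\STATE $\mb_{-1}={\rm GRAD}(\xb_0)$
\FOR{$t=0,\ldots,T-1$}
\STATE $\qb_t={\rm GRAD}(\xb_t)$
\STATE $\mb_t=\beta\mb_{t-1}+(1-\beta)\qb_t$
\STATE $\vb_t\in\argmin_{\vb\in\cX}\langle\mb_t,\vb\rangle$ \label{op:lmo}
\STATE $\xb_{t+1}=\xb_t+\gamma(\vb_t-\xb_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the white-box attack, ${\rm GRAD}(\xb)=\nabla f(\xb)$. In the black-box attack, each call draws fresh independent sensing vectors $\ub_1,\ldots,\ub_b$ and returns
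\begin{align}\label{eq:est}
{\rm GRAD}(\xb)=\frac{c}{2\delta b}\sum_{i=1}^b\big(f(\xb+\delta\ub_i)-f(\xb-\delta\ub_i)\big)\ub_i .
\end{align}
In \textbf{option I}, $\ub_i$ is uniform on the unit sphere and $c=d$. In \textbf{option II}, $\ub_i\sim N(\zero,\Ib)$ and $c=1$.

\subsection{Old Iterate vs.\ New Iterate}
The usual analysis shows that a large gap at $\xb_{k-1}$ forces the coming step to make progress. We ask instead what the step just taken says about $\xb_k$. The point $\vb_{k-1}$ minimizes $\langle\mb_{k-1},\cdot\rangle$, so it nearly minimizes $\langle\nabla f(\xb_k),\cdot\rangle$. Hence the gap at $\xb_k$ is nearly attained in the direction of $\vb_{k-1}$. This is the direction of the last step, because
\begin{align}\label{eq:line}
\xb_k-\vb_{k-1}=\frac{1-\gamma}{\gamma}(\xb_{k-1}-\xb_k)\qquad(\gamma>0).
\end{align}
The gap is therefore close to a fixed multiple of $f(\xb_{k-1})-f(\xb_k)$, and these differences telescope. Lemma \ref{lemma:main} makes this precise.

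\section{Main Theory}\label{sec:theory}
We now state the convergence guarantees. All four statements are proved in Appendix \ref{sec:proof}.

\subsection{Convergence Criterion}
Progress is measured by the Frank-Wolfe gap and its running minimum,
\begin{align*}
g(\xb)=\max_{\vb\in\cX}\langle\nabla f(\xb),\xb-\vb\rangle,\qquad \tilde g_T=\min_{1\le k\le T}g(\xb_k).
\end{align*}
On $\cX$ the gap is nonnegative, and it vanishes exactly at the stationary points.

\subsection{Convergence Guarantee for Frank-Wolfe White-box Attack}
Two assumptions are in force throughout, with constants $L,D>0$.

\begin{assumption}\label{assump:smooth}
The loss is $L$-smooth: $\|\nabla f(\xb)-\nabla f(\yb)\|\le L\|\xb-\yb\|$ for all $\xb,\yb\in\RR^d$.
\end{assumption}

Integrating $\nabla f$ along the segment from $\xb$ to $\yb$ gives the Taylor bound
\begin{align}\label{eq:taylor}
\big|f(\yb)-f(\xb)-\langle\nabla f(\xb),\yb-\xb\rangle\big|\le\frac L2\|\yb-\xb\|^2 .
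\end{align}
\citet{chen2018} display only the upper half of \eqref{eq:taylor} when they define $L$-smoothness, but they apply it in the form of Assumption \ref{assump:smooth} in both momentum recursions. The upper half alone does not suffice for their theorem (Appendix \ref{sec:ex1}).

\begin{assumption}\label{assump:diam}
Any two points of $\cX$ are at Euclidean distance at most $D$.
\end{assumption}

The next lemma contains all of the optimization analysis, for both attacks.

\begin{lemma}\label{lemma:main}
Under Assumptions \ref{assump:smooth} and \ref{assump:diam}, run Algorithm \ref{alg:fw} with $\gamma=\min\{1,\eta\}$ for some $\eta>0$. Suppose that $\EE\|\mb_{-1}-\nabla f(\xb_0)\|\le\sigma$ and $\EE\|\qb_t-\nabla f(\xb_t)\|\le\sigma$ for $0\le t<T$. Then
\begin{align*}
\EE[\tilde g_T]\le\frac1T\sum_{k=1}^T\EE[g(\xb_k)]\le\frac{\Delta}{\eta T}+\frac{\eta C_\beta LD^2}{2}+D\sigma .
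\end{align*}
\end{lemma}

The white-box theorem of \citet[Section 4.2]{chen2018} is the case $\sigma=0$.

\begin{theorem}\label{theorem:white}
Under Assumptions \ref{assump:smooth} and \ref{assump:diam}, let $\eta=\sqrt{2\Delta/(C_\beta LD^2T)}$ and $\gamma=\min\{1,\eta\}$. Then the white-box attack satisfies
\begin{align*}
\tilde g_T\le\sqrt{\frac{2C_\beta LD^2\Delta}{T}} .
\end{align*}
\end{theorem}

\begin{remark}
\citet{chen2018} take $\gamma=\eta$ in both theorems. This presupposes $\eta\le1$, since a longer step can leave $\cX$ and their proofs need feasible iterates. In that range our step size is theirs. Truncating at $1$ extends the bounds to the remaining values of $T$.
\end{remark}

\subsection{Convergence Guarantee for Frank-Wolfe Black-box Attack}
Our bound involves $M=\max_{\xb\in\cX}\|\nabla f(\xb)\|$, which is finite. The next assumption serves only to express $M$ through the constants of the original theorem.

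\begin{assumption}\label{assump:grad}
We have $\|\nabla f(\zero)\|\le G$, and the constant $D$ also bounds $\|\xb\|$ on $\cX$.
\end{assumption}

With Assumption \ref{assump:smooth}, this gives $M\le G+LD$. \citet{chen2018} state the first condition. They use the second without comment when they bound $\|\nabla f(\zero)\|+L\|\xb\|$ by $G+LD$ in the proof of their estimator lemma, and their theorem fails without it (Appendix \ref{sec:ex2}).

To apply Lemma \ref{lemma:main}, we only need a value for $\sigma$.

\begin{lemma}\label{lemma:est}
Under Assumption \ref{assump:smooth}, let $b\ge d$ and $\delta>0$. For either option and any fixed $\xb$, the estimate $\qb={\rm GRAD}(\xb)$ in \eqref{eq:est} satisfies
\begin{align*}
\EE\|\qb-\nabla f(\xb)\|\le3\Big(L\delta d+\sqrt{d/b}\,\|\nabla f(\xb)\|\Big).
\end{align*}
\end{lemma}

\begin{theorem}\label{theorem:black}
Under Assumptions \ref{assump:smooth} and \ref{assump:diam}, let $\eta=\sqrt{\Delta/(C_\beta LD^2T)}$, $\gamma=\min\{1,\eta\}$, $b=Td$ and $\delta=\sqrt{1/(Td^2)}$. Then the black-box attack with either option satisfies
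\begin{align}\label{eq:black_new}
\EE[\tilde g_T]\le\frac{D}{\sqrt T}\Big(\frac32\sqrt{C_\beta L\Delta}+3(L+M)\Big).
\end{align}
In particular, under Assumption \ref{assump:grad},
\begin{align}\label{eq:black_old}
\EE[\tilde g_T]\le\frac{D}{\sqrt T}\Big(2\sqrt{C_\beta L\Delta}+C_\beta(L+G+LD)\Big).
\end{align}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:black_old} is the black-box theorem of \citet[Section 4.3]{chen2018}. In \eqref{eq:black_new}, the factor $C_\beta$ on the sampling term becomes $3$. For comparison, their black-box experiments use $\beta=0.99$ and $\beta=0.999$, where $C_\beta$ is $201$ and $2001$. The attack makes $2T(T+1)d$ queries.
\end{remark}

\section{Comparison with Existing Proofs}\label{sec:compare}
Table \ref{table:compare} lists what the original proof and ours each require. The shorter route also avoids two slips in the original. First, the original sums run over $\xb_0,\ldots,\xb_{T-1}$, whereas the theorems concern $\xb_1,\ldots,\xb_T$. Second, the last substitution in the original black-box proof yields $\sqrt2\,C_\beta(G+LD)$ where $C_\beta(G+LD)$ is claimed.

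\begin{table}[ht]
\caption{Ingredients and scope of the two proofs.}
\label{table:compare}
\begin{center}
\begin{small}
\begin{tabular}{l|ll}
\toprule
 & \citet{chen2018} & This paper\\
\midrule
Telescoping arguments & two & one\\
Momentum error & two unrolled recursions & one induction\\
Second linear minimizer & used & not used\\
Smoothed loss and its gradient formula & used & not used\\
Imported results & three-part lemma of \citet{gao2018} & none\\
\midrule
Iterates controlled & $\xb_0,\ldots,\xb_{T-1}$ & $\xb_1,\ldots,\xb_T$\\
Sensing vectors treated & option I & options I and II\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

We know of no later proof of the two theorems as stated. The nearest results are Theorem 3 of \citet{sfyraki2025} and the stochastic LMO theorem of \citet{jang2026}. With exact gradients, the latter has the form of Lemma \ref{lemma:main} with the smaller constant $C_\beta-2$, but for $\xb_0,\ldots,\xb_{T-1}$. To reach the theorems above from either result, one would have to shift the range of iterates and reopen the momentum analysis to admit bias. Our argument needs neither step.

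The gain is modest for the white-box theorem taken alone, whose usual proof is already short. It is much larger for the black-box theorem, which now needs no optimization argument of its own. The price is that Lemma \ref{lemma:main} does not show how momentum averages out noise. Martingale analyses do show this, but it is not needed when $b=Td$.

\section{Conclusions and Future Work}\label{sec:conclusion}
Both convergence theorems for Frank-Wolfe attacks follow from one estimate of the gap at the new iterate, together with the Taylor bound for finite differences. The black-box guarantee uses batches of size $Td$, while the experiments of \citet{chen2018} succeed with $b=25$. It would be useful to have an equally short analysis for such small batches, where the averaging effect of momentum matters.

\appendix

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Lemma \ref{lemma:main}}
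\begin{proof}
Since $\gamma\le1$, the iterates stay in $\cX$ and every step has length at most $\gamma D$. Let $\eb_k=\nabla f(\xb_k)-\mb_{k-1}$ and $\rho=\sigma+\gamma LD/(1-\beta)$. The momentum update reads
\begin{align*}
\eb_{k+1}=\beta\eb_k+(1-\beta)\big(\nabla f(\xb_k)-\qb_k\big)+\big(\nabla f(\xb_{k+1})-\nabla f(\xb_k)\big).
\end{align*}
As $\EE\|\eb_0\|\le\rho$ and $\beta\rho+(1-\beta)\sigma+\gamma LD=\rho$, induction gives $\EE\|\eb_k\|\le\rho$ for $0\le k\le T$.

Now let $1\le k\le T$ and $\vb\in\cX$. By Line \ref{op:lmo}, $\langle\mb_{k-1},\vb_{k-1}-\vb\rangle\le0$. Therefore
\begin{align*}
\langle\nabla f(\xb_k),\xb_k-\vb\rangle
&\le\langle\nabla f(\xb_k),\xb_k-\vb_{k-1}\rangle+\langle\eb_k,\vb_{k-1}-\vb\rangle\\
&\le\frac{1-\gamma}{\gamma}\Big(f(\xb_{k-1})-f(\xb_k)+\frac{L\gamma^2D^2}{2}\Big)+D\|\eb_k\|,
\end{align*}
where the second line uses \eqref{eq:line} and the Taylor bound \eqref{eq:taylor} at $\xb_k$. Maximize over $\vb$, average over $k$ and take expectations. Since $f(\xb_0)-f(\xb_T)\le\Delta$,
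\begin{align*}
\frac1T\sum_{k=1}^T\EE[g(\xb_k)]\le\frac{1-\gamma}{\gamma}\cdot\frac\Delta T+\frac{\gamma LD^2}{2}+D\rho
=\frac{1-\gamma}{\gamma}\cdot\frac\Delta T+\frac{\gamma C_\beta LD^2}{2}+D\sigma .
\end{align*}
The claim follows because $(1-\gamma)/\gamma\le1/\eta$ and $\gamma\le\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{theorem:white}}
\begin{proof}
If $\Delta=0$, every iterate is the minimizer $\xb_0$ and the gap is zero. Otherwise apply Lemma \ref{lemma:main} with $\sigma=0$. Each of the two remaining terms equals $\sqrt{C_\beta LD^2\Delta/(2T)}$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:est}}
\begin{proof}
Put $\ab=\nabla f(\xb)$, $\wb=\sqrt c\,\ub_1$ and $h=\delta/\sqrt c\le\delta$. By \eqref{eq:est} and \eqref{eq:taylor}, $\qb$ is the mean of $b$ independent copies of
\begin{align*}
\frac{f(\xb+h\wb)-f(\xb-h\wb)}{2h}\,\wb=\big(\langle\ab,\wb\rangle+r\big)\wb,\qquad\text{where }|r|\le\frac{L\delta}{2}\|\wb\|^2 .
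\end{align*}
The law of $\wb$ is rotation invariant, and $\|\wb\|^2$ is either the constant $d$ or a $\chi^2_d$ variable, whose first three moments are $d$, $d(d+2)$ and $d(d+2)(d+4)$. In both cases,
\begin{align*}
\EE[\wb\wb^\top]=\Ib,\quad \EE\|\wb\|^4\le3d^2,\quad \EE\|\wb\|^6\le15d^3,\quad
\EE\big[\langle\ab,\wb\rangle^2\|\wb\|^2\big]=\frac{\|\ab\|^2}{d}\EE\|\wb\|^4 .
\end{align*}
Thus the bias is $\EE[\qb]-\ab=\EE[r\wb]$. Its squared norm is at most $\EE[r^2]$, since Cauchy-Schwarz gives $\EE[r\langle\wb,\zb\rangle]\le\sqrt{\EE[r^2]}$ for every unit vector $\zb$. Adding squared bias and variance,
\begin{align*}
\EE\|\qb-\ab\|^2\le\EE[r^2]+\frac2b\,\EE\big[(\langle\ab,\wb\rangle^2+r^2)\|\wb\|^2\big]
\le\Big(\frac34+\frac{15d}{2b}\Big)(L\delta d)^2+6\cdot\frac db\|\ab\|^2 .
\end{align*}
For $b\ge d$, this is at most $9\big(L\delta d+\sqrt{d/b}\,\|\ab\|\big)^2$. Take square roots and use Jensen's inequality.
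\end{proof}

\subsection{Proof of Theorem \ref{theorem:black}}
\begin{proof}
As before, we may assume $\Delta>0$. Each call of GRAD uses fresh vectors, so Lemma \ref{lemma:est} applies conditionally on the past. Since $\delta d=\sqrt{d/b}=1/\sqrt T$, we may take $\sigma=3(L+M)/\sqrt T$ in Lemma \ref{lemma:main}. Its other two terms sum to $\frac32D\sqrt{C_\beta L\Delta/T}$, which proves \eqref{eq:black_new}. Then \eqref{eq:black_old} follows from $3\le C_\beta$ and $M\le G+LD$.
\end{proof}

\section{Necessity of the Two Conventions}\label{sec:examples}
In both examples $d=2$ and $\cX$ is the $L_\infty$ ball of radius $1$ about $\xb_0$, with diameter $D=\sqrt8$.

\subsection{The Upper Taylor Bound Is Not Enough}\label{sec:ex1}
Let $\xb_0=\zero$ and $f(y,z)=-y-z-\frac12(3y-z)^2$. This function is concave, so it satisfies the upper half of \eqref{eq:taylor} for every $L>0$. Checking the four vertices gives $\Delta=8$. Take $T=10$, $\beta=0.95$ and $L=1/205$. Then $C_\beta=41$ and $\eta=\gamma=1$, and the bound of Theorem \ref{theorem:white} equals $1.6$.

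We have $\nabla f(0,0)=(-1,-1)$ and $\nabla f(1,1)=(-7,1)$. If $0\le t\le9$ and $\xb_1,\ldots,\xb_t$ all equal $(1,1)$, then
\begin{align*}
\mb_t=\beta^t(-1,-1)+(1-\beta^t)(-7,1).
\end{align*}
Both coordinates are negative, because $\beta^t\ge1-0.05t>1/2$. Hence $\xb_{t+1}=(1,1)$ as well. By induction, $\tilde g_T=g(1,1)=2>1.6$.

\subsection{A Gradient Bound at a Distant Origin Is Not Enough}\label{sec:ex2}
We show that \eqref{eq:black_old} can fail, for either option, if $D$ only bounds the diameter. Let
\begin{align*}
\ab=(1,T^{-1/2}),\qquad 0<L\le\frac1{24T},\qquad f(\xb)=\frac L2\|\xb\|^2,\qquad \xb_0=\ab/L .
\end{align*}
Then $G=0$, $\xb^*=\xb_0-(1,1)$ and $\Delta=1+T^{-1/2}-L\in[1,2]$. Choose $\beta$ so that $C_\beta=\Delta/(8LT)$, which is possible because this number is at least $3$. Then $\eta=\gamma=1$, and the right side of \eqref{eq:black_old} is
\begin{align*}
\frac{2\Delta}{T}+\frac{(8+\sqrt8)\Delta}{8T^{3/2}}\le\frac7T .
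\end{align*}

Symmetric differences are exact for quadratics. With $\wb_i=\sqrt c\,\ub_i$, we therefore have $\mb_{-1}=\frac1{2T}\sum_{i=1}^{2T}\langle\ab,\wb_i\rangle\wb_i$, which does not depend on $L$. Its second coordinate, multiplied by $\sqrt T$, equals
\begin{align*}
\frac1{2\sqrt T}\sum_{i=1}^{2T}w_{i,1}w_{i,2}+\frac1{2T}\sum_{i=1}^{2T}w_{i,2}^2 .
\end{align*}
By the central limit theorem and the law of large numbers, this converges in law to a nondegenerate Gaussian. The probability $p_T$ that it is negative thus has a positive limit. Fix $T$ so large that $2p_T/\sqrt T>7/T$.

Now hold all sensing vectors fixed and let $L\to0$. The gradients on $\cX$ stay bounded, hence so do the $\qb_t$. Since $\beta\to1$, we get $\mb_t\to\mb_{-1}$ for every $t<T$. Suppose that the second coordinate of $\mb_{-1}$ is negative. Then, for all small $L$, each $\xb_k=\vb_{k-1}$ with $1\le k\le T$ lies on the top edge of $\cX$. Comparing it with the point directly below it on the bottom edge gives $g(\xb_k)\ge2(T^{-1/2}+L)$. By Fatou's lemma,
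\begin{align*}
\liminf_{L\to0}\EE[\tilde g_T]\ge\frac{2p_T}{\sqrt T}>\frac7T .
\end{align*}
So \eqref{eq:black_old} fails for small $L$. The bound \eqref{eq:black_new} remains valid, as it does not use Assumption \ref{assump:grad}.

\end{document}
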